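# Polylogarithmic complexity in fixed dimension for string-averaged split feasibility schemes with prescribed random step lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent multiple-sets split feasibility problem in Euclidean spaces, with arbitrary closed convex sets and arbitrary fixed strings. The iterates move along the normalized string-averaged residual, and all step lengths are drawn before the problem is seen. We construct one random sequence of step lengths for which, almost surely, the smallest constraint violation among the first $k$ iterates is $O(\exp(-ck^{\alpha}))$. The exponent $\alpha>0$ depends only on the number of unknowns, and no regularity condition is assumed. For semialgebraic sets, a restarted variant converges to a solution at a rate of the same form. By contrast, the usual self-adaptive step, with relaxation parameters bounded away from zero, can need order $\delta^{-2}$ iterations to reach accuracy $\delta$ in dimension three. Our exponent $\alpha$ is very small, so the results are theoretical.

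**Keywords:** multiple-sets split feasibility problem, string averaging, metric projection, self-adaptive step size, angle-bounded mapping.

## 1. Introduction

Let $C_1,\dots,C_N$ and $Q_1,\dots,Q_M$ be closed convex subsets of the Euclidean spaces $E^n$ and $E^m$, respectively, and let $A$ be a real $m\times n$ matrix. We write $I$ for the identity and $P_K$ for the metric projection onto $K$. The multiple-sets split feasibility problem (MSSFP) asks for a point
$$p\in\bigcap_{i}C_i\quad\text{with}\quad Ap\in\bigcap_jQ_j. \tag{1.1}$$
It comes from image reconstruction and radiation therapy planning [10, 12]. We assume that the solution set $\Gamma$ is nonempty, and we measure the violation of the constraints by
$$\operatorname{res}(x)=\max\Big\{\max_i d(x,C_i),\ \max_j d(Ax,Q_j)\Big\}.$$

For $N=M=1$, the standard algorithm is Byrne's CQ method [9]. The paper [1], which is our starting point, replaces its two projections by string-averaged mappings $P_1,P_2$ in the sense of Censor, Elfving and Herman [11]. It proves the convergence of
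$$x^{k+1}=P_1\big(x^k-\gamma_kA^T(I-P_2)Ax^k\big),\qquad \gamma_k=\frac{\rho_k\,q(x^k)}{\big(\|A^T(I-P_2)Ax^k\|+\varepsilon_k\big)^2}. \tag{1.2}$$
Here $q(x)$ is half the weighted sum of the squared string residuals at $Ax$, the $\rho_k$ stay in a compact subinterval of $(0,2)$, and $\varepsilon_k$ is a safeguard. Like the steps of Yang [18] and López et al. [16], this step does not use $\|A\|$. In the first experiment of [1], on touching balls, all the tested choices of strings converge slowly. This leads us to ask how much can be gained from the step sizes alone.

Linear rates are known for extrapolated string averaging under linear regularity [5], and for normalized subgradient steps under a condition number assumption [14]. Without such assumptions, power rates are known for semialgebraic sets [7]. For gradient descent, recursive or random schedules of step sizes give polynomial speed-ups [2]. Davis, Drusvyatskiy and Jiang [13] obtained a local, nearly linear rate for functions with fourth-order growth by alternating short steps with a long Polyak step. These results on schedules concern gradients, and the residual of a string is in general not a gradient.

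In this article we study the iteration
$$x^{k+1}=x^k-\lambda_k\frac{Fx^k}{\|Fx^k\|},\qquad F=(I-P_1)+A^T(I-P_2)A. \tag{1.3}$$
With $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$, this is the step of [18]. We prove the following.

* There is one random sequence $(\lambda_k)$ of this kind, the same for all problems and all dimensions, with which (1.3) reaches $\operatorname{res}\le\delta$ in $O\big((\log\frac1\delta)^{1/\alpha_n}\big)$ iterations, with probability at least $1-\delta$ (Theorem 3.2). The exponent depends only on $n$. The bound is uniform over all convex sets, given the strings, $\|A\|$ and the initial distance to $\Gamma$.
* For semialgebraic sets, a restarted version converges almost surely to a solution $x^*$, and $\|x^k-x^*\|\le 2^{-k^{\alpha_n/4}}$ for large $k$ (Theorem 3.3).
* The scheme (1.2) can need order $\delta^{-2}$ iterations for $n=3$, however its parameters are chosen within fixed bounds (Example 4.1).

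The first two results follow from a theorem on Lipschitz angle-bounded mappings (Theorem 3.1), which also covers smooth convex minimization. We know of no earlier result in which step lengths chosen in advance beat every power rate on these classes. The ellipsoid method [17] has a much better bound, but it stores and updates a matrix. Iteration (1.3) uses only the current direction.

Two ingredients of our construction are borrowed: geometrically decreasing lengths [14], and a longer step taken after short steps have reached the bottom of a valley [13]. We take the longer step at a random moment and nest the construction once for each dimension.

## 2. Preliminaries

**Definition 2.1** ([8, 4]). Let $\sigma\ge1$. A mapping $F:E^n\to E^n$ is *$\sigma$-angle-bounded* if
$$\langle Fx-Fz,\,y-x\rangle\le\sigma\langle Fy-Fz,\,y-z\rangle\quad\text{for all }x,y,z. \tag{2.1}$$

Taking $x=z$ shows that $F$ is monotone. Property (2.1) is preserved by nonnegative linear combinations and by passing from $F$ to $A^TFA$. The gradient of a differentiable convex function is $1$-angle-bounded.

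**Definition 2.2.** The *direction* at $x$ is $u(x)=Fx/\|Fx\|$, with $u(x)=0$ if $Fx=0$. A *schedule* is a finite, possibly empty, list $\lambda_0,\dots,\lambda_{k-1}$ of positive numbers. Its *energy* is $V=\sum\lambda_i^2$. From a point $x_0$ it generates the *path*
$$x_{i+1}=x_i-\lambda_iu_i,\qquad u_i=u(x_i).$$
The diameter of the path is that of $\{x_0,\dots,x_k\}$. A point $p$ is a *centre* of the path if $\langle u_i,x_i-p\rangle\ge0$ for all $i$.

Expanding squares gives, for every point $p$,
$$2\sum_{i<k}\lambda_i\langle u_i,x_i-p\rangle\le\|x_0-p\|^2-\|x_k-p\|^2+V. \tag{2.2}$$
In particular, a centre $p$ satisfies
$$\|x_i-p\|^2\le\|x_0-p\|^2+V\quad\text{for all }i. \tag{2.3}$$

**Lemma 2.1.** *Let $F$ be continuous and monotone. Every zero of $F$ is a centre of every path, and every path has a centre in its convex hull.*

*Proof.* The first claim follows from monotonicity. By the Hartman–Stampacchia theorem [15], the convex hull $K$ of the path contains a point $p$ with $\langle Fp,x-p\rangle\ge0$ for all $x\in K$. Monotonicity then gives $\langle Fx,x-p\rangle\ge0$ on $K$. ∎

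**Lemma 2.2** (Łojasiewicz inequality, [6, Corollary 2.6.7]). *Let $f,g\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, and let $g$ vanish wherever $f$ does. Then $g\le Cf^\kappa$ for some $C,\kappa>0$.*

## 3. Main results

A *string* is a finite nonempty list of indices. Its operator is the composition of the corresponding projections, in the listed order. Let $T_t$ be the operators of finitely many strings for the sets $C_i$, and let $U_t$ be those of finitely many strings for the sets $Q_j$. Every set must occur in some string. Given positive weights with $\sum\beta_t=\sum\eta_t=1$, put
$$P_1=\sum_t\beta_tT_t,\qquad P_2=\sum_t\eta_tU_t,\qquad F=(I-P_1)+A^T(I-P_2)A. \tag{3.1}$$
We denote by $\ell$ the greatest length of a string and by $\omega$ the smallest weight.

**Algorithmic scheme 1.**

*Step 0.* Take $x^0\in E^n$ and a sequence $(\lambda_k)$ of positive numbers. Set $k=0$.

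*Step 1.* Compute $x^{k+1}=x^k-\lambda_ku(x^k)$.

*Step 2.* Increase $k$ by one and return to Step 1.

We write $\hat x^k$ for a point among $x^0,\dots,x^k$ at which $\|F\|$ is smallest. The choice of $(\lambda_k)$ rests on four lemmas.

The first is a nonlinear counterpart of the fact that a product of orthogonal projections has its numerical range in a Stolz domain [3]. Inequality (3.2) is a form of [1, Lemma 3.2].

**Lemma 3.1.** *The mapping $F$ in (3.1) is $\ell^2$-angle-bounded and $2(1+\|A\|^2)$-Lipschitz. Its set of zeros is $\Gamma$, and*
$$\operatorname{res}(x)^2\le\frac{2\ell}{\omega}\,\|Fx\|\,\|x-p\|\qquad(x\in E^n,\ p\in\Gamma). \tag{3.2}$$

*Proof.* Let $G=I-P_{K_r}\cdots P_{K_1}$ with $r\le\ell$. Put $x_0=x$, $x_i=P_{K_i}x_{i-1}$ and $a_i=x_{i-1}-x_i$. Then $Gx=\sum a_i$, and $a_i$ is an outer normal to $K_i$ at $x_i$. Define $y_i,b_i$ from $y$, and $z_i,c_i$ from $z$, in the same way.

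For $r$-tuples of vectors, let $B(v,w)=\sum_{j\le i}\langle v_i,w_j\rangle$ and $|v|^2=\sum\|v_i\|^2$. Then
$$B(v,v)=\tfrac12|v|^2+\tfrac12\Big\|\sum v_i\Big\|^2,\qquad B(v,w)\le\ell\,|v|\,|w|.$$
Set $v=a-c$, $w=b-c$ and $D_i=\langle b_i-c_i,y_i-z_i\rangle\ge0$. Since $x=x_i+\sum_{j\le i}a_j$, and similarly for $y$ and $z$, we have
$$\langle Gy-Gz,y-z\rangle=\sum_iD_i+B(w,w), \tag{3.3}$$
$$\langle Gx-Gz,y-x\rangle=\sum_i\langle a_i-c_i,y_i-x_i\rangle+B(v,w-v).$$
The normality of $a_i$, $c_i$ and $b_i$, used in this order, gives
$$\langle a_i-c_i,y_i-x_i\rangle\le\langle c_i,x_i-y_i\rangle\le\langle c_i,z_i-y_i\rangle\le D_i.$$
Moreover,
$$B(v,w-v)\le\ell|v||w|-\tfrac12|v|^2\le\tfrac12\ell^2|w|^2\le\ell^2B(w,w).$$
Thus $G$ is $\ell^2$-angle-bounded, and so is $F$. Each $G$ is $2$-Lipschitz, which gives the Lipschitz constant of $F$.

If $z$ lies in all the sets $K_i$, then $c=0$, and (3.3) yields, for every $i$,
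$$\langle Gy,y-z\rangle\ge\tfrac12|b|^2\ge\frac1{2\ell}\Big(\sum_j\|b_j\|\Big)^2\ge\frac1{2\ell}\,d(y,K_i)^2.$$
Summing over the strings gives $\langle Fx,x-p\rangle\ge\frac{\omega}{2\ell}\operatorname{res}(x)^2$. This proves (3.2), and hence every zero of $F$ lies in $\Gamma$. The converse is clear. ∎

The next lemma shows that a path of small energy cannot make a large loop, whatever its step lengths are.

**Lemma 3.2.** *Let $F$ be $\sigma$-angle-bounded, and let $x_0,\dots,x_k$ be a path of energy $V$ and diameter $D$ that contains no zero of $F$. Then*
$$D\le56\sigma\big(\|x_k-x_0\|+\sqrt V\big).$$

*Proof.* We may assume $k\ge1$. Put $\Delta=\|x_k-x_0\|$. For $i<k$, write $F_i=Fx_i$ and $\gamma_i=\lambda_i/\|F_i\|$. Let $t=\sum\gamma_i$, $a_i=\gamma_i/t$ and $\bar x=\sum a_ix_i$. Note that $\|\sum a_iF_i\|=\Delta/t$.

Define $e_l=\sum_ja_j\langle F_l-F_j,x_l-x_j\rangle$. By (2.2) with $p=\bar x$,
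$$\sum_la_le_l=2\sum_ja_j\langle F_j,x_j-\bar x\rangle\le\frac{2D\Delta+V}{t}.$$
Choose $l$ with $e_l\le(2D\Delta+V)/t$ and put $y=x_l$. Apply (2.1) to $(x_i,y,x_j)$ and average over $j$ with the weights $a_j$. This gives
$$\langle F_i,y-x_i\rangle\le\frac{D\Delta+\sigma(2D\Delta+V)}{t}\qquad(i<k).$$
By (2.2) on a subpath, for all $i\le i'$,
$$\|x_{i'}-y\|^2\le\|x_i-y\|^2+W,\qquad W:=6\sigma D\Delta+3\sigma V.$$
Taking $(i,i')=(l,k)$ gives $\|x_k-y\|^2\le W$, and hence $\|x_0-y\|^2\le W+2D\Delta$. Taking $i=0$ now gives $\|x_{i'}-y\|^2\le2W+2D\Delta$ for every $i'$. Therefore $D^2\le56\sigma D\Delta+24\sigma V$, and the claim follows. ∎

**Lemma 3.3.** *Let $F$ be $\sigma$-angle-bounded, $\Lambda\ge112\sigma$ and $D\ge s>0$. Suppose that a path contains no zero of $F$, has diameter at most $D$, and has energy at most $(s/\Lambda)^2$. If it is cut into consecutive pieces, then at most $(3D\Lambda/s)^n$ pieces have diameter greater than $s$.*

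*Proof.* Let $y,y'$ be the initial points of two such pieces. The subpath between them contains the earlier piece. Lemma 3.2 gives $s<\frac\Lambda2\|y-y'\|+\frac s2$, that is, $\|y-y'\|>s/\Lambda$. Comparing volumes of balls shows that there are at most $(1+2D\Lambda/s)^n$ such points. ∎

Let $\Lambda\ge200n$ be an integer. We call $F:E^n\to E^n$ *$\Lambda$-admissible* if it is $2^\Lambda$-Lipschitz and $(\Lambda/112)$-angle-bounded. For such an $F$, put
$$\Omega=\{x:\|Fx\|\le2^{-\Lambda}\}.$$
Since $\|Fx-Fy\|^2\ge2\|Fx\|\|Fy\|\big(1-\langle u(x),u(y)\rangle\big)$, we have
$$x,y\notin\Omega,\quad\|x-y\|\le4^{-\Lambda}\quad\Longrightarrow\quad\langle u(x),u(y)\rangle\ge\tfrac12. \tag{3.4}$$

The following lemma is the core of the paper. It is essential that $d_j$ does not depend on $a$: the energy can be reduced without lowering the guaranteed probability of success.

**Lemma 3.4.** *Fix $n$. For each $j\in\{0,\dots,n\}$ there is an integer $d_j\ge1$, and for each integer $a\ge0$ there is an integer $c(j,a)$, with the following property.*

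*For every integer $\Lambda\ge200n$ and every $r\in(0,2^\Lambda]$ there is a random schedule $S_j(r,a)$. It takes finitely many values, each with at most $\Lambda^{c(j,a)}$ terms and energy at most $r^2\Lambda^{-a}$. For every $\Lambda$-admissible $F$, every initial point and every subspace $H$ with $\dim H\le j$, at least one of the following events occurs with probability at least $\Lambda^{-d_j}$:*

1. *the path meets $\Omega$;*
2. *the path has diameter greater than $r$;*
3. *the direction at its last point has distance greater than $\Lambda^{-d_j}$ from $H$.*

*Here the probability bound refers to the union of the three events, which we call success.*

*Proof.* For $j=0$, take the empty schedule and $d_0=1$. Now let $1\le j\le n$, assume the lemma for $j-1$, and put
$$\theta=\Lambda^{-d_{j-1}},\qquad g=jd_{j-1}+1,\qquad\tau=\Lambda^{-g}=\theta^j/\Lambda.$$
All random choices below are independent.

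**Step 1. Blocks.** Let $0<s\le2^\Lambda$ and let $b\ge0$ be an integer. Put
$$K=\Lambda^{4g+3+b},\qquad h=s\Lambda^{2g+1}/K.$$
A *trial* is a copy of $S_{j-1}(s,4g+4+2b)$ followed by one *marked* step of length $h$. A *block* $B(s,b)$ consists of $K$ trials. Its energy is at most
$$K\big(s^2\Lambda^{-4g-4-2b}+h^2\big)=2s^2\Lambda^{-b-1}\le s^2\Lambda^{-b}.$$
We call the block *confined* if its path has diameter at most $s$.

For the analysis only, we keep a list of directions, which is empty at the start of the block. The direction of a marked step is added if its distance from the span of the list exceeds $\theta$. When the list has $j$ members, we call them a *frame* and empty the list.

A trial is *successful* if its copy of $S_{j-1}$ succeeds for the span of the current list. This span is determined by the past and has dimension at most $j-1$. Each trial is therefore successful with conditional probability at least $\theta$. Call the block *regular* if at least $K\theta/2$ trials are successful. Comparison with a binomial variable and Chebyshev's inequality give, for any initial point,
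$$\mathbb P(\text{the block is not regular})\le\frac4{K\theta}\le\Lambda^{-b}.$$
In a confined block that avoids $\Omega$, every successful trial adds a direction to the list. If such a block is regular, it contains at least $K\theta/(2j)-1$ frames, and these use disjoint sets of steps.

**Step 2. A confined block is close to its centres.** Let $\dim H=j$ and $0<\zeta\le\tau$. Call a direction *far* if its distance from $H$ exceeds $\zeta$. Call a block *good* if it avoids $\Omega$, is confined and regular, and has at most $K\tau$ marked steps with far directions.

We claim that if $p$ is a centre of a good block $B(s,b)$ with initial point $y$, then
$$d(y-p,H)\le2s\quad\Longrightarrow\quad\|y-p\|\le6ns/\tau. \tag{3.5}$$

Since $\theta\ge\Lambda\tau$ and $K\tau$ is a positive integer, the number of frames without a far direction is at least $K\theta/(2j)-1-K\tau\ge K\tau$. Let $v_1,\dots,v_j$ be such a frame. The parallelepiped it spans has $j$-dimensional volume at least $\theta^j$. Replacing the vectors one at a time by their projections onto $H$ leaves a volume of at least $\theta^j-j\zeta\ge\theta^j/2$.

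In an orthonormal basis of $H$, these projections form a $j\times j$ matrix whose squared singular values sum to at most $j$. By the inequality of arithmetic and geometric means, the product of its $j-1$ largest singular values is less than $2$. Its smallest singular value is thus at least $\theta^j/4\ge\tau$. Hence
$$\sum_{i=1}^j|\langle v_i,w'\rangle|\ge\tau\|w'\|\qquad(w'\in H).$$

Put $w=y-p$ and $w'=P_Hw$. Every point $x$ of the block satisfies $\|x-p-w'\|\le3s$ and $\langle u(x),x-p\rangle\ge0$. The sum of $\langle u(x),x-p\rangle$ over the steps of our frame is therefore at least
$$\tau(\|w\|-2s)-3js\ge\tau\|w\|-5ns.$$
We use this in (2.2) for $K\tau$ frames and drop the other terms, which are nonnegative. Since $K\tau h=\Lambda s/\tau$ and the block is confined, we obtain
$$\frac{\Lambda s}{\tau}\big(\tau\|w\|-5ns\big)\le s\|w\|+\frac{s^2}2.$$
As $\Lambda\ge200$, this proves (3.5).

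**Step 3. The schedule.** A *group* $G(s,a)$ consists of $\Lambda^{n(a+2)+1}$ blocks $B(s,\,n(a+2)+3)$. By Step 1 and Lemma 3.3, it has three properties.

* (G1) Its energy is at most $(s/\Lambda)^2$.
* (G2) With probability at least $1-\Lambda^{-2}$, all its blocks are regular.
* (G3) If its path avoids $\Omega$ and has diameter at most $s\Lambda^{a+1}/3$, then at most a fraction $1/\Lambda$ of its blocks are not confined.

Put $s_0=r\Lambda^{-a}$ and $s_i=2^{-i}s_0$. The *opening* is the group $G(s_0,a)$. The *descent* is the concatenation
$$G(s_1,g),\ G(s_2,g),\ \dots,\ G(s_{3\L}{},g),\qquad\text{where the last index is }3\Lambda .$$
The descent has at most $J=\Lambda^{c}$ terms, for an integer $c\ge1$ that depends only on $n$ and $j$. Define
$$d_j=g+c+1,\qquad\zeta=\Lambda^{-d_j}=\frac{\tau}{\Lambda J}.$$
In particular, $d_j$ is independent of $a$.

Let $\nu$ be a uniformly chosen block of the opening. The schedule $S_j(r,a)$ is one of the following, each with probability $1/3$.

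* (A) The whole opening.
* (B) The opening, stopped just before a uniformly chosen marked step of block $\nu$.
* (C) The opening up to the end of block $\nu$, followed by the first $t$ terms of the descent, where $t$ is uniform on $\{0,\dots,J\}$. If the descent has fewer than $t$ terms, all of them are used.

By (G1), the energy is at most $2s_0^2/\Lambda^2\le r^2\Lambda^{-a}$. The number of terms is bounded by a power of $\Lambda$ whose exponent depends only on $n$, $j$ and $a$.

**Step 4. The probability of success.** Fix $F$, an initial point and $H$. Enlarging $H$ only makes success harder, so we may assume $\dim H=j$. Suppose that success has probability less than $\zeta$. Each of (A), (B) and (C) then succeeds with conditional probability less than $3\zeta$.

On one probability space, consider the path of the whole opening, the block $\nu$, and the path of the whole descent started at the end of block $\nu$. We estimate the probabilities of five events.

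* The opening meets $\Omega$ or has diameter greater than $r$. By (A), this has probability less than $3\zeta$.
* The first event fails, but block $\nu$ is not confined. By (G3), this has probability at most $1/\Lambda$.
* More than a fraction $\tau$ of the marked directions in block $\nu$ are far. By (B) and Markov's inequality, this has probability at most $3\zeta/\tau$.
* The descent meets $\Omega$ or has a far direction at one of its points. By (C), this has probability at most $3\zeta(J+1)$.
* Some block of the opening or the descent is not regular. By (G2), this has probability at most $(3\Lambda+1)/\Lambda^2$.

The sum is at most $17/\Lambda<1$. Fix an outcome for which none of the five events occurs. For this outcome, block $\nu$ is good, and so is every confined block of the descent.

We show by induction that there is a good block at each scale $s_i$, for $0\le i\le3\Lambda$. At scale $s_0$ we take block $\nu$. Suppose that we have a good block at scale $s=s_{i-1}$, with initial point $y$. Consider the path from $y$ to the end of the group $G(s_i,g)$.

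The points of the good block lie within $s$ of $y$. The remaining steps of this path belong to the descent. There are at most $J$ of them, each has length at most $s$, and none has a far direction. The whole path therefore lies within distance $s+\zeta Js\le2s$ of $y+H$.

By Lemma 2.1, the path has a centre $p$ in its convex hull. Then $d(y-p,H)\le2s$, and (3.5) gives $\|y-p\|\le6ns/\tau$. The path has energy at most $2s^2$, so by (2.3) it stays within $7ns/\tau$ of $p$. Thus the path of $G(s_i,g)$ has diameter at most
$$14ns/\tau=28n\,s_i\Lambda^g\le s_i\Lambda^{g+1}/3.$$
By (G3), this group contains a confined block, which is good. This completes the induction.

At the last scale, $s=s_{3\Lambda}\le4^{-\Lambda}$. Let $y$ be the initial point of a good block at this scale. By (3.4), every direction in the block has inner product at least $1/2$ with $u(y)$. The displacement of the block is therefore at least
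$$Kh/2=s\Lambda^{2g+1}/2>s.$$
This contradicts confinement. Hence success has probability at least $\zeta=\Lambda^{-d_j}$. ∎

We can now prove the main results.

**Theorem 3.1.** *There exist numbers $\alpha_n\in(0,1)$ and one random sequence $(\lambda_k)$ of positive numbers, always satisfying $\sum\lambda_k=\infty$ and $\sum\lambda_k^2\le1$, with the following property.*

*Let $n\ge1$, and let $F:E^n\to E^n$ be $L$-Lipschitz and $\sigma$-angle-bounded, with a zero within distance $R$ of $x^0$. Then scheme 1 satisfies*
$$\mathbb P\Big(\|F\hat x^k\|>2^{-k^{\alpha_n}}\Big)\le\exp(-k^{\alpha_n}) \tag{3.6}$$
*whenever $k^{\alpha_n}\ge\max\{200n,\ 112\sigma,\ 2R+2,\ \log_2L\}$. Almost surely, $\|F\hat x^k\|\le2^{-k^{\alpha_n}}$ for all large $k$, and $x^k$ converges to a zero of $F$.*

*Proof.* Consider all pairs $(n,\Lambda)$ in which $\Lambda\ge200n$ is a power of $2$. Let $d=d_n$ be given by Lemma 3.4 in dimension $n$. The *epoch* $(n,\Lambda)$ consists of $\Lambda^{d+1}$ independent copies of $S_n(\Lambda,d+5)$, followed by the single term $1/\Lambda$. Its energy is at most $2\Lambda^{-2}$. It has at most $\Lambda^{c_n}$ terms, for an integer $c_n\ge1$ depending only on $n$.

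Concatenate independent epochs in nondecreasing order of $\Lambda^{c_n}$, breaking ties in a fixed way. This defines $(\lambda_k)$. Each $\Lambda$ occurs in $\lfloor\Lambda/200\rfloor$ pairs. Consequently $\sum\lambda_k^2\le1$ and $\sum\lambda_k=\infty$, and at most $B$ pairs satisfy $\Lambda^{c_n}\le B$. The epoch $(n,\Lambda)$ is thus completed within the first $\Lambda^{2c_n}$ steps.

Put $\alpha_n=1/(4c_n)$. Given $k$ as in the statement, let $\Lambda$ be the largest power of $2$ with $\Lambda^{2c_n}\le k$. Then $\Lambda\ge k^{2\alpha_n}/2\ge k^{\alpha_n}$, so $\Lambda\ge200n$ and $F$ is $\Lambda$-admissible.

By Lemma 2.1 and (2.3), all iterates lie within $R+1$ of the given zero. Their diameter is at most $\Lambda$, so event 2 of Lemma 3.4 cannot occur in the epoch $(n,\Lambda)$. Event 3 cannot occur for $H=E^n$. Each copy of $S_n$ in this epoch therefore meets $\Omega$ with conditional probability at least $\Lambda^{-d}$. The probability that all copies miss $\Omega$ is at most
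$$(1-\Lambda^{-d})^{\Lambda^{d+1}}\le\exp(-\Lambda).$$
This proves (3.6), and the Borel–Cantelli lemma gives the almost sure bound.

It follows that, almost surely, the bounded sequence $(x^k)$ has a cluster point $p$ with $Fp=0$. By (2.3),
$$\|x^l-p\|^2\le\|x^k-p\|^2+\sum_{i\ge k}\lambda_i^2\qquad(l\ge k).$$
Hence $x^k\to p$. ∎

**Theorem 3.2.** *Let the sets in (1.1) be closed and convex, with $\Gamma\ne\emptyset$ and $d(x^0,\Gamma)\le R$. Run scheme 1 with the mapping (3.1) and the sequence of Theorem 3.1. Almost surely, $x^k$ converges to a solution and, for all large $k$,*
$$\operatorname{res}(\hat x^k)^2\le\frac{2\ell(R+1)}{\omega}\,2^{-k^{\alpha_n}}.$$
*Moreover, there is an absolute constant $C$ such that, for $0<\delta<1$, we have $\operatorname{res}(\hat x^k)\le\delta$ with probability at least $1-\delta$ whenever*
$$k\ge\Big[C\Big(n+\ell^2+R+\log\frac{1+\|A\|}{\omega\delta}\Big)\Big]^{1/\alpha_n}.$$

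*Proof.* By Lemma 3.1, Theorem 3.1 applies with $\sigma=\ell^2$ and $L=2(1+\|A\|^2)$. All iterates lie within $R+1$ of $p=P_\Gamma x^0$. Both estimates now follow from (3.2). ∎

**Remark 1.** Theorem 3.1 applies to (3.1) for an inconsistent problem with nonempty sets as well, provided that $F$ has a zero, because the first assertion of Lemma 3.1 does not use $\Gamma\neq\emptyset$. It also applies to $F=\nabla f$, where $f$ is convex, has a Lipschitz gradient and attains its minimum. Normalized gradient descent with the same lengths then satisfies
$$f(\hat x^k)-\min f\le(R+1)2^{-k^{\alpha_n}}$$
for all large $k$, almost surely. No growth condition is needed.

The rates above concern the best iterate. Under a Hölder error bound, a simple restart gives a rate for every iterate. It does not use the constants of the error bound.

**Algorithmic scheme 2.**

*Step 0.* Take $x^0\in E^n$ and set $t=0$.

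*Step 1 (stage $t$).* Draw an independent copy $(\lambda_i^{(t)})$ of the sequence in Theorem 3.1. From the current point, run scheme 1 with the lengths $2^{-t}\lambda_i^{(t)}$ until $\|Fx\|\le2^{-(t+1)^2}$. The stage may contain no steps.

*Step 2.* If $Fx=0$, stop. Otherwise increase $t$ by one and return to Step 1.

We number the iterates consecutively through all stages. If the scheme stops, we continue them as a constant sequence.

**Theorem 3.3.** *Suppose, in addition to the assumptions on the sets in Theorem 3.2, that on every bounded set $d(x,\Gamma)\le C\operatorname{res}(x)^\kappa$ for some $C,\kappa>0$. This holds if all $C_i$ and $Q_j$ are semialgebraic. Then, almost surely, the iterates of scheme 2 converge to some $x^*\in\Gamma$, and*
$$\|x^k-x^*\|\le2^{-k^{\alpha_n/4}}\quad\text{for all large }k.$$

*Proof.* In the semialgebraic case, $\operatorname{res}$ and $d(\cdot,\Gamma)$ are continuous semialgebraic functions with the same zeros, so Lemma 2.2 gives the error bound.

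Write $\alpha=\alpha_n$, and let $y^t$ be the initial point of stage $t$. In the variable $z=2^tx$, this stage is scheme 1 for the mapping $F_t(z)=2^tF(2^{-t}z)$, which has the same constants $\sigma$ and $L$ as $F$. By Theorem 3.1, every stage ends almost surely. We may disregard the outcomes on which the scheme stops.

The total energy is at most $4/3$, so all iterates lie in a fixed ball. By (3.2) and the error bound, there is a deterministic $t_0$ such that
$$d(y^t,\Gamma)\le C'2^{-\kappa t^2/2}\le2^{-t}\qquad(t\ge t_0).$$
For large $t$, we apply (3.6) to $F_t$ with $R=1$, conditionally on the past. It shows that stage $t$ has more than $\lceil(t+1)^{2/\alpha}\rceil$ steps with probability at most $\exp(-(t+1)^2)$. By the Borel–Cantelli lemma, there is almost surely a finite $C''$ such that every stage $t$ ends by iteration $C''(t+1)^{3/\alpha}$.

Let $t\ge t_0$. By (2.3), all iterates from $y^t$ onwards lie within
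$$\Big(4^{-t}+\sum_{i\ge t}4^{-i}\Big)^{1/2}\le2^{1-t}$$
of $P_\Gamma y^t$. Thus they converge to some $x^*\in\Gamma$, and $\|x^k-x^*\|\le2^{2-t}$ throughout stage $t$. In that stage $t+1\ge(k/C'')^{\alpha/3}$, which proves the estimate. ∎

**Remark 2.** The recursion in Lemma 3.4 makes $\alpha_n$ extremely small, and we do not propose these schedules for computation. Some dependence on $n$ is unavoidable. For linear problems with strings of length one, the iterates lie in Krylov spaces, for which polynomial lower bounds hold when the dimension is unrestricted [17].

## 4. Examples

**Example 4.1 (a lower bound for the step (1.2)).** Fix $\underline\rho,\underline\varepsilon>0$. Allow any $\rho_k\in[\underline\rho,2]$, even chosen with full knowledge of the problem. Suppose that either all $\varepsilon_k=0$ or all $\varepsilon_k\ge\underline\varepsilon$.

In $E^2$, let $L_1=\{y_1=0\}$ and $L_2=\{y_1+y_2=0\}$. Put
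$$B=I-P_{L_2}P_{L_1}=\begin{pmatrix}1&1/2\\0&1/2\end{pmatrix},\qquad A_0=\Big(\frac{B+B^T}2\Big)^{-1/2}.$$
Then $A_0^TBA_0=I+\beta Z$, where $\beta>0$ and $Z$ is a rotation through a right angle. For small $\mu>0$, write $x=(y,z)\in E^2\times E^1$ and take
$$C_1=E^3,\qquad Q_j=L_j\times\{0\},\qquad A(y,z)=(A_0y,\mu z),\qquad x^0=(\mu,0,1).$$
Use the single string $(1,2)$ for the sets $Q_j$. Then $\Gamma=\{0\}$, $\|A\|\le2$, and
$$Fx=\big((I+\beta Z)y,\ \mu^2z\big),\qquad q(x)=\tfrac12\big(\|BA_0y\|^2+\mu^2z^2\big).$$
Note that $F$ is not a gradient, nor the product of a gradient and a positive function, since $\langle Fx,(Zy,0)\rangle>0$ along every circle about the $z$-axis.

We claim that $\gamma_k\le\bar\gamma$ for all $k$, where $\bar\gamma$ is independent of the small parameter $\mu$.

Suppose first that $\varepsilon_k\ge\underline\varepsilon$. By (3.3), $\langle Fx,x\rangle\ge q(x)$, so $\|x^k\|$ is nonincreasing. Hence $q(x^k)$ and $\gamma_k$ are uniformly bounded.

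Now suppose that $\varepsilon_k=0$, and put $w_k=\|y^k\|/(\mu z^k)$. Since $BA_0$ is invertible, there are $c_1,c_2>0$, independent of $\mu$, such that
$$c_1\frac{1+w_k^2}{w_k^2+\mu^2}\le\gamma_k\le c_2\frac{1+w_k^2}{w_k^2+\mu^2}.$$
Let $w_*=\min\{1,c_1\beta\}$ and $\bar\gamma=c_2(1+w_*^{-2})$. Take $\mu\le w_*$ with $\bar\gamma\mu^2<1$. If $z^k>0$ and $w_k\ge w_*$, then $\gamma_k\le\bar\gamma$ and $0<z^{k+1}\le z^k$. Also $\|y^{k+1}\|\ge\gamma_k\beta\|y^k\|$, so
$$w_{k+1}\ge c_1\beta\,\frac{1+w_k^2}{2w_k}\ge w_*.$$
Since $w_0=1$, the claim follows by induction.

In both cases $z^k\ge1-k\bar\gamma\mu^2$ and $\operatorname{res}(x^k)\ge\mu z^k$. Taking $\mu=2\delta$, we obtain
$$\operatorname{res}(x^k)>\delta\qquad\text{for all }k<\frac1{8\bar\gamma\delta^2}.$$
On the same family of problems, and with the same mapping $F$, Theorem 3.2 gives $O\big((\log\frac1\delta)^{1/\alpha_3}\big)$ iterations with probability at least $1-\delta$.

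**Example 4.2 (touching sets).** Let $C_1$ be the unit disc with centre $(0,1)$, let $C_2$ be the horizontal axis, and let $Q_1=E^m$. With the string $(1,2)$, scheme (1.2) maps $(t,0)$ to $(t/\sqrt{1+t^2},0)$ for any $\gamma_k$. Starting from $(1,0)$, its distance to the solution is exactly $(k+1)^{-1/2}$. This is why (1.3) includes the sets $C_i$ in the direction. By Theorem 3.3, scheme 2 almost surely converges faster than every power of $1/k$ here. The same holds for both test problems of [1], which are semialgebraic.

**Example 4.3 (averagedness is not enough).** Let $Z_\varphi$ be the rotation of $E^2$ through a small angle $\varphi$. The mapping $T=(I+Z_\varphi)/2$ is firmly nonexpansive. For $F=I-T$, we have
$$\|Fx\|=\sin(\varphi/2)\|x\|,\qquad\|x-\gamma Fx\|\ge\cos(\varphi/2)\|x\|\quad\text{for all real }\gamma.$$
From a unit vector, every choice of steps needs at least of order $\delta^{-2}$ iterations to reach $\|Fx\|\le\delta:=\frac12\sin(\varphi/2)$. Thus Theorem 3.2 does not follow from the averagedness of the string operators. It depends on the finer property in Lemma 3.1.

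## 5. Conclusion

In every fixed dimension, one prescribed random sequence of step lengths gives the normalized string-averaged scheme polylogarithmic complexity for the residual of any consistent MSSFP. Under a Hölder error bound, a restart gives a stretched exponential rate for the iterates themselves.

Our proofs use exact projections and do not cover the half-space relaxation of [1]. We also leave open the best value of $\alpha_n$, and whether a deterministic prescribed sequence can achieve such a bound.
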